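\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\longthmtitle}[1]{\textit{(#1).}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\cl}{_{\text{cl}}}
\newcommand{\thr}{^{\text{thr}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
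\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

\title{Sharpness of the energy estimate for transient frequency regulation of weakly damped power networks with a controlled leaf bus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far one can enlarge the region of attraction that Zhang and Cort\'es certify for transient frequency control. Their region is an energy sublevel set, valid for every damping, every deadband, and every controller that opposes the local frequency deviation. We consider connected swing networks with at least three buses, positive inertias, balanced constant injections, and a controlled bus of degree one, and we look at states where this bus has nominal frequency. For sufficiently small damping and deadband, a variable-gain droop at this bus, which keeps its own frequency safe, either produces arbitrarily large angle differences or steers the network from near any such state to near any other that can be joined to it by a path on which the initial energy is not exceeded. On these states, the largest open region that guarantees convergence with line angles within $\pi/2$, uniformly in damping, deadband, and controller, is therefore an explicit energy sublevel set. For radial networks it is the set of Zhang and Cort\'es, and loosening the angle limit allows its level to be doubled but not raised further.
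\end{abstract}

\noindent\textit{Key words:} Power network stability, transient frequency, region of attraction, dissipative control, controllability.

\section{Introduction}

A controller that protects the frequency of a generator also changes how a disturbance travels through the rest of the grid. \citet{ZC21} keep this effect in check through a stability constraint: each input vanishes in a deadband and opposes the local frequency deviation outside it. The stored energy then cannot grow, and one of its sublevel sets lies in the region of attraction. This set does not depend on the damping, the deadband, or the way the input is selected. For this reason, their centralized and distributed predictive controllers inherit it regardless of forecast errors, convexification, or network partition. Energy estimates, however, are known to be conservative, since they allow for all the energy to gather on the weakest line. We ask whether a controller that can only remove energy, and acts at a single bus, can actually make this happen.

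\textit{Literature review:} The stability constraint originates in~\citep{ZC19}, and \citet{YZC24} relax it for learning-based design. Without control, the closest unstable equilibrium gives the best estimate among the sublevel sets of a given energy function~\citep{CT89}, but sets of other shapes can do better. In particular, \citet{VT16} certify states beyond that level with Lyapunov functions adapted to the damping. Energy sublevel sets also underlie the recent certificates for meshed networks in~\citep{Ch26}. All these are inner estimates, and we are not aware of matching outer bounds for the controllers above.

Dissipative devices are used to direct power between subsystems in semi-active control~\citep{MZ08}. Closest to the effect studied here, \citet{XLK26} show that a constant increase of damping at one node of a linear network can amplify forced oscillations elsewhere, and they bound the amplification. These works do not determine the set of reachable states. For nonlinear oscillator networks driven by forces of unrestricted sign, Lie bracket conditions are known under hypotheses on the graph~\citep{CEHR18} or on polynomial couplings~\citep{CE14}. From \citet{CE14} we take the idea that nonlinear couplings allow brackets to tell apart the neighbors of a node. We also rely on two classical devices of geometric control: reversing a volume-preserving drift on a bounded set~\citep{Lo74}, and the symmetric product of mechanical systems~\citep{LM97}.

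\textit{Statement of contribution:} We consider connected networks with at least three buses, positive inertias, balanced constant injections, and a controlled leaf, that is, a bus with a single neighbor. This is how generators are commonly attached. No genericity of the parameters or controllability of the linearization is needed. Our first result, Theorem~\ref{thm:steering}, concerns sufficiently small damping and deadband and states where the leaf has nominal frequency. It shows that energy is the only obstruction to approximate steering, unless the angles can be made arbitrarily large. The controller acts only at the leaf, obeys the stability constraint, and keeps the leaf frequency in any prescribed safe interval. Our second result, Theorem~\ref{thm:region}, bounds from inside and outside the region of attraction that can be guaranteed uniformly in damping, deadband, and controller. If line angles must stay within $\pi/2$, the two bounds agree up to the kinetic energy of the leaf. For radial networks they reproduce the level in~\citep{ZC21}, and a looser angle limit gains exactly a factor of two. These are worst-case statements over a class of controllers, with frequency safety imposed only at the leaf. We do not claim that the particular optimizer of~\citep{ZC21} realizes the worst case.

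\section{Problem statement}

Here we describe the network, the class of controllers, and the region we want to determine.\footnote{We write $\mathcal{Q}\cl$ and $\partial\mathcal{Q}$ for the closure and boundary of a set $\mathcal{Q}$, $\|\cdot\|$ for the Euclidean norm, and $\iota=\sqrt{-1}$. The deadzone function is $\dz_a(s)=\operatorname{sign}(s)\max\{|s|-a,0\}$. Vector fields are identified with first-order differential operators, and $\partial_v$ is the coordinate field of a variable $v$. Topological notions for states and angles are relative to $\cX$ and $\range(D)$.} Take a connected graph with buses $1,\dots,n$, with $m$ lines, and with incidence matrix $D\in\real^{m\times n}$. The diagonal matrices $M$, $E$, and $Y_b$ collect the inertias $M_i$, the damping coefficients $E_i>0$, and the susceptances $b_{ij}>0$. The angle differences $\lambda=D\theta$ and the frequency deviations $\omega$ obey
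\begin{equation}\label{eq:swing}
\dot\lambda=D\omega,\qquad M\dot\omega=-E\omega-D^TY_b\sin\lambda+p+u,
\end{equation}
where $u_i=0$ outside a set $\mathcal{I}^u$ of controlled buses. As in~\citep{ZC19}, the state $x=(\lambda,\omega)$ belongs to $\cX\triangleq\range(D)\times\real^n$, and angles are not reduced modulo $2\pi$. Let $\Upsilon\triangleq(-\pi/2,\pi/2)^m$. The following holds throughout the paper.

\begin{assumption}\longthmtitle{Balanced network with a controlled leaf}\label{as:network}
\begin{enumerate}
\item $n\geqslant3$, and $M_i>0$ for every bus $i$;
\item $p$ is constant, $\sum_ip_i=0$, and $p=D^TY_b\sin\lambda^\infty$ for some $\lambda^\infty\in\Upsilon\cap\range(D)$;
\item bus $1$ belongs to $\mathcal{I}^u$, and bus $2$ is its only neighbor.
\end{enumerate}
\end{assumption}

The operating point is $x^\infty\triangleq(\lambda^\infty,0)$. We call a state feedback \emph{admissible} if the closed loop has a unique absolutely continuous solution on $[0,\infty)$ from each initial state and meets the next two requirements of~\citep{ZC21}.

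\emph{Stability constraint:} For each $i\in\mathcal{I}^u$, with thresholds $\underline\omega_i\thr<0<\bar\omega_i\thr$,
\begin{equation}\label{eq:sign}
\omega_iu_i\leqslant0,\qquad\text{and}\qquad u_i=0\ \text{ if }\omega_i\in(\underline\omega_i\thr,\bar\omega_i\thr).
\end{equation}

\emph{Safe frequency requirement:} For given bounds $\underline\omega_1<0<\bar\omega_1$, the frequency $\omega_1$ reaches $[\underline\omega_1,\bar\omega_1]$ in finite time and cannot leave this interval.

The energy is $V(x)\triangleq\frac12\omega^TM\omega+U(\lambda)$, where
\begin{equation}\label{eq:U}
U(\lambda)\triangleq\sum_{\ell=1}^m[Y_b]_{\ell,\ell}\big(\cos\lambda_\ell^\infty-\cos\lambda_\ell-(\lambda_\ell-\lambda_\ell^\infty)\sin\lambda_\ell^\infty\big).
\end{equation}
Under~\eqref{eq:sign}, it satisfies
\begin{equation}\label{eq:Vdot}
\dot V=-\omega^TE\omega+\omega^Tu\leqslant-\omega^TE\omega .
\end{equation}
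A \emph{well} of level $r$ is a connected component of $\{x\in\cX\mid V(x)<r\}$. It has the form $\{x\mid\lambda\in K,\ V(x)<r\}$, with $K$ a component of $\{\lambda\in\range(D)\mid U(\lambda)<r\}$. Wells are open and forward invariant. For $r>0$, let $\cW(r)$ be the well of level $r$ that contains $x^\infty$. The region certified in~\citep[Lemma~3.1]{ZC21} is $\cW(\bar r)$, where $\bar r\triangleq\min_{\lambda\in\partial\Upsilon}U(\lambda)$. Solutions starting there keep $\lambda$ in $\Upsilon\cl$ and converge to $x^\infty$.

We seek the best possible statement of this kind. Let $\Omega\subset\range(D)$ be a compact set of allowed angles, with $\lambda^\infty$ in its interior. The \emph{guaranteed region} $\cR_\Omega$ is the largest open set of initial states from which
\[
\lambda(t)\in\Omega\ \text{ for all }t\geqslant0,\qquad x(t)\to x^\infty,
\]
for every damping matrix, all thresholds, and every admissible controller. We describe it through the set $\cZ\triangleq\{x\in\cX\mid\omega_1=0\}$ and the projection $\Pi:\cX\to\cZ$ that replaces $\omega_1$ by zero. Note that $\Pi$ maps each well into itself. Also, $\cZ$ contains every state at nominal frequency, such as the state right after a step change of the injections.

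Our strategy is to first find what the controller at bus $1$ can reach when there is neither damping nor deadband. We then restore both by a perturbation argument.

\section{Reachability in the undamped network}\label{sec:undamped}

In this section we show that a bounded reachable set contains, in its closure, all the points of $\cZ$ in some well. Let $b\triangleq b_{12}$ and $\eta\triangleq\frac12\min\{\bar\omega_1,-\underline\omega_1\}$. We use only inputs of the form
\begin{equation}\label{eq:controller}
u_1=-k\dz_\varepsilon(\omega_1)-\frac{2b}{\eta}\dz_\eta(\omega_1),\qquad u_i=0\ \text{ for }i\neq1,
\end{equation}
with a variable gain $k\geqslant0$. The second term takes care of frequency safety. In this section only, $E=0$ and $\varepsilon=0$.

Use $\xi\triangleq\theta_2-\theta_1$ and $q_j\triangleq\theta_j-\theta_2$, $j\geqslant3$, as coordinates on $\range(D)$. Since bus $1$ is a leaf, $U=\alpha(\xi)+\beta(q)$, where $\alpha$ is the term of line $(1,2)$ in~\eqref{eq:U}. Define
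\[
f(\xi)\triangleq\alpha'(\xi)=p_1+b\sin\xi,\qquad g(q)\triangleq\sum_{j\geqslant3}\partial_{q_j}\beta(q).
\]
Assumption~\ref{as:network}(ii) gives $|p_1|<b$, so $|f|<2b$ and all zeros of $f$ are simple. Up to a constant, $g$ is the sum of $b_{2j}\sin q_j$ over the neighbors $j\geqslant3$ of bus $2$. Hence $g$ is analytic and not constant.

Write $y\triangleq(q,\omega_2,\dots,\omega_n)$ and $z\triangleq(\xi,y)$, which identifies $\cZ$ with $\real^d$, $d=2n-2$. On $\cZ$ we have $V=\alpha(\xi)+h(y)$, where
\[
h\triangleq\tfrac12M_2\omega_2^2+H,\qquad H\triangleq\beta(q)+\tfrac12\sum_{j\geqslant3}M_j\omega_j^2 .
\]
The dynamics become
\begin{equation}\label{eq:undamped}
\dot z=X(z)-\omega_1\partial_\xi,\qquad M_1\dot\omega_1=f(\xi)-k\omega_1-\frac{2b}{\eta}\dz_\eta(\omega_1),
\end{equation}
with
\begin{gather*}
X\triangleq\omega_2\partial_\xi-\frac{f}{M_2}\partial_{\omega_2}+X_2+X_H,\\
X_2\triangleq-\omega_2\sum_{j\geqslant3}\partial_{q_j}+\frac{g}{M_2}\partial_{\omega_2},\qquad
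X_H\triangleq\sum_{j\geqslant3}\Big(\omega_j\partial_{q_j}-\frac{\partial_{q_j}\beta}{M_j}\partial_{\omega_j}\Big).
\end{gather*}
These three fields are divergence free and have bounded Jacobians. Moreover, $XV=0$ and $X_2h=X_Hh=0$. The flow $\phi_t$ of $X$ describes the network with the angle of bus $1$ held fixed.

\subsection{Holding and releasing the controlled bus}

Fix a nonempty open set $\cO\subset\cX$. Let $\cA$ be the set of states that~\eqref{eq:undamped} reaches from $\cO$ with piecewise constant gains $k(t)\geqslant0$. \emph{For the rest of Section~\ref{sec:undamped}, suppose that $\cA$ is bounded.} Let $\cS$ be the closure of the interior, relative to $\cZ$, of $\cA\cl\cap\cZ$. Thus $\cS$ is compact and equals the closure of its interior.

Besides holding bus $1$, we use a single maneuver, which is to release it for a time $\tau$ and then stop it. Accordingly, let $\psi_\tau(z_0)\triangleq z(\tau)$, where
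\begin{equation}\label{eq:release}
\dot z=X(z)-\omega_1\partial_\xi,\qquad M_1\dot\omega_1=f(\xi),
\end{equation}
with $z(0)=z_0$ and $\omega_1(0)=0$.

\begin{lemma}\longthmtitle{Invariance under holding and releasing}\label{lem:hold}
The set $\Pi(\cO)$ lies in the interior of $\cS$, and $\phi_t(\cS)=\cS$ for every $t\in\real$. Furthermore, $\psi_\tau(\cS)\subseteq\cS$ for all sufficiently small $\tau\geqslant0$.
\end{lemma}

\begin{proof}
By continuous dependence on the initial state, $\cA\cl$ is forward invariant under every constant gain. For constant $k>0$,
\[
|\omega_1(t)|\leqslant|\omega_1(0)|e^{-kt/M_1}+2b/k .
\]
Fix $t>0$ and let $k\to\infty$. Then $\omega_1(t)$ and $\int_0^t|\omega_1|$ tend to zero, so by Gronwall's inequality the state at time $t$ tends to $\phi_t(\Pi x(0))$. Consequently,
\begin{equation}\label{eq:brake}
x\in\cA\cl\quad\Longrightarrow\quad\phi_t(\Pi x)\in\cA\cl\ \text{ for all }t\geqslant0,
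\end{equation}
where the case $t=0$ follows from closedness. As $\Pi(\cO)$ is open in $\cZ$, the first claim holds.

For $t\geqslant0$, the diffeomorphism $\phi_t$ maps $\cA\cl\cap\cZ$ into itself, hence also $\cS$ into itself. It preserves volume, so $\phi_t(\cS)$ is a closed subset of $\cS$ of full measure. Such a subset contains the interior of $\cS$, and therefore equals $\cS$. Taking inverses covers $t<0$.

Finally, if $\tau\leqslant\eta M_1/(2b)$, the solution of~\eqref{eq:release} has $|\omega_1|\leqslant\eta$ on $[0,\tau]$, and so it solves~\eqref{eq:undamped} with $k=0$. By~\eqref{eq:brake}, $\psi_\tau$ maps $\cA\cl\cap\cZ$ into itself. Its Jacobian is $I+O(\tau)$ uniformly on $\cZ$. For small $\tau$ it is thus an open map, and it sends $\cS$ into $\cS$.
\end{proof}

We now turn these maps into vector fields. A row vector $\nu$ is a \emph{normal} to a set $\mathcal{Q}$ at $z_0\in\mathcal{Q}$ if, for some $C$, one has $\nu(z-z_0)\leqslant C\|z-z_0\|^2$ for all $z\in\mathcal{Q}$ near $z_0$. Smooth changes of coordinates carry normals to normals. We use the Bony--Brezis theorem~\citep{Re72} in the following form. Let $\mathcal{Q}$ be relatively closed in an open subset of Euclidean space, on which a smooth vector field $Y$ is defined. If $\nu Y(z_0)\leqslant0$ for every $z_0\in\mathcal{Q}$ and every normal $\nu$ at $z_0$, then $\mathcal{Q}$ is forward invariant under $Y$, for as long as solutions remain in the open set.

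The key observation is the following. If bus $1$ is released shortly before its power mismatch $f$ changes sign, it comes back to rest almost by itself. Stopping it then costs less energy, by an order in the duration, than the effect of the maneuver on the other buses.

\begin{lemma}\longthmtitle{Directions of invariance}\label{lem:directions}
\begin{enumerate}
\item The set $\cS$ is forward invariant under $-f\partial_\xi$.
\item Let $f(\xi_0)=0$ and $\cS_0\triangleq\{y\mid(\xi_0,y)\in\cS,\ \omega_2\neq0\}$. Within $\{y\mid\omega_2\neq0\}$, the set $\cS_0$ is forward invariant under each of $X_2+X_H$, $-(X_2+X_H)$, and $X_H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be a normal to $\cS$ at $z_0$, and let $J_t$ be the Jacobian of $\phi_t$. By Lemma~\ref{lem:hold}, $\nu X(z_0)=0$, and $\nu(t)\triangleq\nu J_t(z_0)^{-1}$ is a normal at $\phi_t(z_0)$. Let $\sigma(t)$ be the $\xi$-component of $\nu(t)$, and let $F(t)$ be the value of $f$ at $\phi_t(z_0)$.

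For $t_1<t_2$ close to zero, solve~\eqref{eq:release} on $[t_1,t_2]$ with $z(t_1)=\phi_{t_1}(z_0)$ and $\omega_1(t_1)=0$. Put $\delta\triangleq\int_{t_1}^{t_2}|\omega_1|\,dt$ and $\zeta(t)\triangleq\phi_{-t}(z(t))$. Then
\[
\zeta(t_1)=z_0,\qquad\zeta(t_2)\in\cS,\qquad\dot\zeta=-\omega_1J_t(\zeta)^{-1}\partial_\xi .
\]
It follows that $\zeta(t)=z_0+O(\delta)$, that $f(\xi(t))=F(t)+O(\delta)$, and that $\nu(\zeta(t_2)-z_0)=-\int_{t_1}^{t_2}\omega_1\sigma\,dt+O(\delta^2)$. As $\nu$ is a normal, there is $C$ independent of $t_1,t_2$ such that
\begin{equation}\label{eq:variational}
\int_{t_1}^{t_2}\omega_1(t)\sigma(t)\,dt\geqslant-C\delta^2 .
\end{equation}

To prove (i), take $[t_1,t_2]=[0,s]$. The integral equals $F(0)\sigma(0)s^2/(2M_1)+O(s^3)$, while $\delta=O(s^2)$. Hence $F(0)\sigma(0)\geqslant0$, and the Bony--Brezis theorem applies. The same argument for the normal $\nu(t)$ gives
\begin{equation}\label{eq:Fsigma}
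F(t)\sigma(t)\geqslant0\quad\text{for all }t .
\end{equation}

To prove (ii), let $z_0=(\xi_0,y_0)$ with $y_0\in\cS_0$. Now $F(0)=0$ and $\dot F(0)=f'(\xi_0)\omega_2\neq0$, so~\eqref{eq:Fsigma} forces $\sigma(0)=0$. Together with $\nu X(z_0)=0$, this yields
\begin{equation}\label{eq:first-direction}
\nu(X_2+X_H)(z_0)=0 .
\end{equation}
Write $\sigma(t)=\mu F(t)+ct^2+O(t^3)$, with $\mu=\dot\sigma(0)/\dot F(0)$, and take $[t_1,t_2]=[-s,s]$. On this interval $f(\xi(t))=O(s)$. Therefore $\omega_1=O(s^2)$, $\delta=O(s^3)$, and
\[
M_1\omega_1(t)=\tfrac12\dot F(0)(t^2-s^2)+O(s^3).
\]
In particular, $\omega_1(s)=O(s^3)$, and so
\[
\int_{-s}^s\omega_1F\,dt=\int_{-s}^s\omega_1f(\xi)\,dt+O(\delta^2)=\tfrac12M_1\omega_1(s)^2+O(s^6)=O(s^6).
\]
Consequently,
\[
\int_{-s}^s\omega_1\sigma\,dt=\frac{c\dot F(0)}{2M_1}\int_{-s}^s(t^2-s^2)t^2\,dt+O(s^6)=-\frac{2c\dot F(0)}{15M_1}s^5+O(s^6).
\]
By~\eqref{eq:variational}, $c\dot F(0)\leqslant0$. The derivative of $\dot\sigma/\dot F$ at $t=0$ equals $2c/\dot F(0)$, and is thus nonpositive.

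We compute this derivative a second time from the adjoint equation $\dot\nu=-\nu\,\partial X/\partial z$, which gives
\[
\dot\sigma=\frac{f'(\xi)}{M_2}\nu_{\omega_2},\qquad\dot\nu_{\omega_2}=-\sigma+\sum_{j\geqslant3}\nu_{q_j}.
\]
Since $\dot F=f'(\xi)\omega_2$, we have $\dot\sigma/\dot F=\nu_{\omega_2}/(M_2\omega_2)$. At $t=0$, where $\sigma=0$ and $\dot\omega_2=g/M_2$,
\[
\frac{d}{dt}\frac{\dot\sigma}{\dot F}=\frac{1}{M_2\omega_2^2}\Big(\omega_2\sum_{j\geqslant3}\nu_{q_j}-\frac{g}{M_2}\nu_{\omega_2}\Big)=-\frac{\nu X_2(z_0)}{M_2\omega_2^2}.
\]
Hence $\nu X_2(z_0)\geqslant0$, and~\eqref{eq:first-direction} gives $\nu X_H(z_0)\leqslant0$.

It remains to pass from $\cS$ to $\cS_0$. Because $\omega_2\neq0$, the map $(t,y)\mapsto\phi_t(\xi_0,y)$ is a diffeomorphism near $(0,y_0)$. In these coordinates, $\cS$ is locally the product of an interval with $\cS_0$. Every normal to $\cS_0$ at $y_0$ is therefore the $y$-component of a normal to $\cS$ at $z_0$. The fields $X_2$ and $X_H$ have no $\xi$-component, so (ii) follows from the Bony--Brezis theorem.
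\end{proof}

\subsection{Propagation across the network}

Lemma~\ref{lem:directions} provides only two directions that preserve the energy. Our next result shows that they generate all the others, whatever the graph and its parameters. Since $\cS_0$ need not be smooth, we differentiate its indicator function in the sense of distributions.

\begin{lemma}\longthmtitle{Local dependence on energy alone}\label{lem:propagation}
Near each point with $\omega_2\neq0$, the indicator function $\chi_0$ of $\cS_0$ agrees almost everywhere with a function of $h$.
\end{lemma}

\begin{proof}
We work on either of the half-spaces $\{\pm\omega_2>0\}$. The smooth complex vector fields $Y$ with $Y\chi_0=0$ are closed under sums, Lie brackets, and multiplication by smooth functions. By Lemma~\ref{lem:directions}(ii), $X_2+X_H$ is one of them. The flow of $X_H$ is complete, preserves $\omega_2$ and volume, and maps the bounded set $\cS_0$ into itself for positive times. It therefore preserves $\cS_0$ up to a null set. We conclude that $X_H\chi_0=X_2\chi_0=0$.

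Let $\rho_j\triangleq M_j\omega_j$ for $j\geqslant3$, and use $(h,q,\rho)$ as coordinates on the half-space. For smooth complex functions $G,G'$ of $(q,\rho)$, set
\[
X_G\triangleq\sum_{j\geqslant3}\big((\partial_{\rho_j}G)\partial_{q_j}-(\partial_{q_j}G)\partial_{\rho_j}\big),\qquad\{G,G'\}\triangleq X_{G'}G,
\]
with derivatives taken at fixed $h$. For $G=H$, this agrees with the earlier definition because $X_Hh=0$. Let $\cH\triangleq\{G\mid X_G\chi_0=0\}$. This set contains $H$ and the constants. It is closed under sums, products, exponentiation, and Poisson brackets $\{\cdot,\cdot\}$.

Adopt the conventions $q_2\triangleq0$ and $\rho_2\triangleq-\sum_{j\geqslant3}\rho_j$. As $X_2h=0$, we have $X_2=\omega_2X_{\rho_2}$, and so $q_2,\rho_2\in\cH$. We claim that, for every $i\geqslant2$,
\begin{equation}\label{eq:induction}
q_i,\rho_i\in\cH\quad\Longrightarrow\quad q_j,\rho_j\in\cH\ \text{ for all }j\in\mathcal{J},
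\end{equation}
where $\mathcal{J}$ is the set of neighbors $j\geqslant3$ of bus $i$.

The operator $G\mapsto\{G,\rho_i\}$ is differentiation with respect to the bus angle $\theta_i$, also when $i=2$. Applying it to $H$ two and three times shows that $\cH$ contains
\[
\sum_jb_{ij}\cos(q_j-q_i)\qquad\text{and}\qquad\sum_jb_{ij}\sin(q_j-q_i),
\]
where $j$ ranges over the neighbors of $i$ other than bus $1$. Add $\iota$ times the second sum to the first, multiply by $e^{\iota q_i}$, and discard the constant term of $j=2$ if there is one. This shows $G_1\in\cH$, where
\[
G_l\triangleq\sum_{j\in\mathcal{J}}M_jw_j^l,\qquad w_j\triangleq\frac{b_{ij}}{M_j}e^{\iota q_j}.
\]
Next,
\[
\{G_l,\{G_1,H\}\}=\sum_{j\in\mathcal{J}}\frac{(\partial_{q_j}G_l)(\partial_{q_j}G_1)}{M_j}=-l\,G_{l+1},
\]
so $G_l\in\cH$ for every $l\geqslant1$. In other words,
\[
\sum_{j\in\mathcal{J}}w_j^l\,M_j\partial_{\rho_j}\chi_0=0,\qquad l=1,\dots,|\mathcal{J}| .
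\]
The determinant of this system is $\Delta=\prod_jw_j\prod_{j<j'}(w_{j'}-w_j)$. It depends only on $q$ and is nonzero almost everywhere. Multiplying by the adjugate matrix gives $\partial_{\rho_j}(\Delta\chi_0)=0$ for each $j\in\mathcal{J}$. On every coordinate box, $\Delta\chi_0$ is then almost everywhere independent of $\rho_j$, and hence so is $\chi_0$. This means $q_j\in\cH$. Finally, $\rho_j=M_j\{q_j,H\}\in\cH$, which proves~\eqref{eq:induction}.

Removing the leaf keeps the graph connected, so $q_j,\rho_j\in\cH$ for all $j\geqslant3$. All derivatives of $\chi_0$ at fixed $h$ therefore vanish.
\end{proof}

\subsection{Structure of bounded reachable sets}

So far we have information only where the mismatch $f$ crosses zero. We now extend it to all of $\cZ$, by showing that the orbits without such a crossing are too few to matter.

\begin{proposition}\longthmtitle{Bounded reachable sets fill wells}\label{prop:fill}
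Suppose $\cA$ is bounded. For every $x_0\in\cO$, there is a bounded well $\cW$ such that $\Pi x_0\in\cW$ and $\cW\cap\cZ\subseteq\cA\cl$.
\end{proposition}

\begin{proof}
Let $\chi$ be the indicator function of $\cS$. We first show that
\begin{equation}\label{eq:tangent}
Y\chi=0\quad\text{for every smooth real vector field $Y$ on $\cZ$ with }YV=0 .
\end{equation}
Let $\cC$ be the set of points whose orbit under $\phi$ meets $\{f=0,\ \omega_2\neq0\}$. Such crossings are transversal, so $\cC$ is open. Near a crossing, the point $\phi_t(\xi_0,y)$ has $\chi=\chi_0(y)$ and $V=\alpha(\xi_0)+h(y)$. Both $\chi$ and $V$ are invariant under $\phi$. By Lemma~\ref{lem:propagation}, near each point of $\cC$ the function $\chi$ agrees almost everywhere with a function of $V$. Thus $Y\chi=0$ outside the compact set $\cB\triangleq\cS\setminus\cC$.

Take $z\in\cB$, and let $F(t)$ be the value of $f$ at $\phi_t(z)$. At each zero of $F$ we have $\omega_2=0$, so $\dot F=0$ and $\ddot F=f'(\xi)g(q)/M_2$. We claim that $F$ has a zero at which $g=0$. Otherwise, each zero of $F$ is a strict local extremum, so $F$ neither changes sign nor vanishes identically. Along the orbit, the function $\Theta\triangleq\sum_{i\geqslant2}M_i(\theta_i-\theta_1)$ satisfies $\ddot\Theta=-F$. It is therefore convex or concave on $\real$ and not constant. This is impossible, because the whole orbit lies in the compact set $\cS$.

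Every orbit in $\cB$ thus meets $\{f=0,\ \omega_2=0,\ g=0\}$. As $g$ is analytic and not constant, its zero set is covered by countably many smooth hypersurfaces in the variables $q$. The set just named is then covered by countably many manifolds of dimension $d-3$, and $\cB$ by countably many smooth images of manifolds of dimension $d-2$. Hence $\cB$ has zero $(d-1)$-dimensional Hausdorff measure.

Such a set is removable, by the following standard argument, cf.~\citep{HP70}. Cover $\cB$ by finitely many open balls with radii $s_l$ such that $\sum_ls_l^{d-1}$ is arbitrarily small. A product of cutoffs gives a smooth $\varrho:\cZ\to[0,1]$ that vanishes on these balls, equals one outside the balls of twice the radius, and satisfies $\|\nabla\varrho\|_{L^1}=O(\sum_ls_l^{d-1})$. For any test function $\vartheta$, we have $\int\chi\operatorname{div}(\varrho\vartheta Y)\,dz=0$. In the limit, $\int\chi\operatorname{div}(\vartheta Y)\,dz=0$, which is~\eqref{eq:tangent}.

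Near a point of $\cZ$ with $\omega\neq0$, choose a coordinate box with $V$ as first coordinate. By~\eqref{eq:tangent}, $\chi$ is almost everywhere a function of $V$ on this box. Since $\cS$ is the closure of its interior, it is the support of the measure $\chi\,dz$. Within the box, $\cS$ is therefore a union of level sets of $V$.

By Lemma~\ref{lem:hold}, $\Pi x_0$ is interior to $\cS$. Increasing $|\omega_2|$ slightly gives $z_1\in\cS$ with the same angles and with $r\triangleq V(z_1)>V(\Pi x_0)$. Let $K$ be the component of $\{U<r\}$ containing these angles, and let $\cW$ be the corresponding well. The set
\[
\Gamma\triangleq\{z\in\cZ\mid\lambda\in K,\ V(z)=r\}
\]
is homeomorphic to the product of $K$ with a sphere of dimension $n-2\geqslant1$, so it is connected. As $\omega\neq0$ on $\Gamma$, the previous paragraph shows that $\cS\cap\Gamma$ is open in $\Gamma$. It is also closed and contains $z_1$. Hence $\Gamma\cl\subseteq\cS$. In particular, $K$ and $\cW$ are bounded. Note that $\Gamma\cl$ is the boundary of $\cW\cap\cZ$ in $\cZ$.

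Finally, take $(\xi,y)\in\cW\cap\cZ$, and let $I$ be the component of $\{\alpha<r-h(y)\}$ containing $\xi$. The interval $I$ is bounded, and its two endpoints, paired with $y$, lie in $\Gamma\cl$. Because $\alpha(\cdot+2\pi)-\alpha$ is constant and $\alpha$ has one local maximizer per period, a component containing a local maximizer would contain a half-line. So $I$ contains exactly one critical point of $\alpha$, a minimizer. Suppose $r-h(y)$ is not a critical value of $\alpha$. Then the solutions of $\dot\xi=-f(\xi)$ from the two endpoints sweep out all of $I$ except that minimizer, and Lemma~\ref{lem:directions}(i) gives $(\xi,y)\in\cS$. The excluded $y$ lie in countably many level sets of $h$, which form a null set. Since $\cS$ is closed, $\cW\cap\cZ\subseteq\cS\subseteq\cA\cl$.
\end{proof}

\section{From undamped reachability to closed-loop regions of attraction}

We return to positive damping and a nontrivial deadband. We first realize the maneuvers of Section~\ref{sec:undamped} with an admissible state feedback, and then use it to bound the guaranteed region.

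\subsection{Steering with stability and frequency constraints}

With positive damping, the energy decreases strictly along a nonconstant solution. It can then serve as a clock, which lets us replace a gain that depends on time by one that depends on the state.

\begin{theorem}\longthmtitle{Steering from a single bus}\label{thm:steering}
Under Assumption~\ref{as:network}, let $\cO$ be an open neighborhood of $x_0\in\cX$. There is a well $\cW$ containing $\Pi x_0$ with the following property. For every open $\cT\subseteq\cX$ that meets $\cW\cap\cZ$ and every $N>0$, there exist $x\in\cO$ and $\varepsilon>0$ such that, whenever all damping coefficients and thresholds have magnitude at most $\varepsilon$, some admissible controller drives the solution of~\eqref{eq:swing} from $x$ into
\[
\cT'\triangleq\cT\cup\{(\lambda,\omega)\mid\|\lambda\|>N\}.
\]
The controller can be taken of the form~\eqref{eq:controller} with $k=\kappa(V)$, where $\kappa$ is nonnegative, bounded, and Lipschitz.
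\end{theorem}

\begin{proof}
We may assume that $\cO$ is bounded. The energy does not increase along~\eqref{eq:undamped}, so $\cA$ is bounded if $\lambda$ is bounded on $\cA$. In that case, take $\cW$ from Proposition~\ref{prop:fill}. Otherwise, take any well containing $\Pi x_0$. In both cases, $\cA$ meets the open set $\cT'$. That is, some piecewise constant gain $k:[0,T]\to[0,\infty)$ drives~\eqref{eq:undamped} from some $x\in\cO$ into $\cT'$.

Keep $x$ and $k(\cdot)$. The function $\dz_\varepsilon$ differs from the identity by at most $\varepsilon$, and $\|E\omega\|\leqslant\varepsilon\|\omega\|$ if all $E_i\leqslant\varepsilon$. By Gronwall's inequality, there is $\varepsilon\in(0,\eta]$ such that the solution of~\eqref{eq:swing} with input~\eqref{eq:controller} has $x(T)\in\cT'$ for every such $E$. Fix one of these matrices.

If $x$ is an equilibrium, the solution is constant and $\kappa=0$ works. Otherwise, by uniqueness, the solution never reaches an equilibrium, whichever bounded gain is used. Then $\omega$ cannot vanish on an interval. We modify the jumps of $k$ one at a time, in chronological order. Choose a time slightly before the jump at which $\omega\neq0$, and move from the old gain to the new one along a linear ramp that starts at this time and is so short that $\omega\neq0$ throughout. Each modification leaves the earlier part of the solution unchanged and is arbitrarily small in $L^1$. We can therefore keep $x(T)\in\cT'$.

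By~\eqref{eq:Vdot}, $v(t)\triangleq V(x(t))$ is strictly decreasing, and $\dot v$ is bounded away from zero on the ramps. Between the ramps, $k$ is constant. Hence $\kappa\triangleq k\circ v^{-1}$, extended by constants to $\real$, is nonnegative, bounded, and Lipschitz. The feedback~\eqref{eq:controller} with $k=\kappa(V)$ is locally Lipschitz and has linear growth. Its solutions are unique and global, and the one from $x$ coincides on $[0,T]$ with the solution just constructed.

This feedback satisfies $\omega_1u_1\leqslant0$ and vanishes for $|\omega_1|\leqslant\varepsilon$, so~\eqref{eq:sign} holds. Moreover, whenever $|\omega_1|\geqslant2\eta$,
\[
M_1\frac{d}{dt}|\omega_1|\leqslant|p_1|+b-2b<0 .
\]
As $[-2\eta,2\eta]\subseteq[\underline\omega_1,\bar\omega_1]$, the safe frequency requirement holds from every initial state.
\end{proof}

If $\cO$ lies in a bounded well, solutions from $\cO$ remain in that well. For large $N$, the solution in Theorem~\ref{thm:steering} then enters $\cT$ itself.

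\subsection{Bounds on the guaranteed region}

Three energy levels enter the description of $\cR_\Omega$:
\begin{align*}
r_\Omega&\triangleq\sup\{r>0\mid\lambda\in\Omega\text{ for all }(\lambda,\omega)\in\cW(r)\},\\
r_{\text{eq}}&\triangleq\sup\{r>0\mid\cW(r)\text{ is bounded and its only equilibrium is }x^\infty\},\\
r_{\text{esc}}&\triangleq\sup\{r>0\mid\cW(r)\text{ is bounded and every well inside it contains }x^\infty\}.
\end{align*}
At these levels, the well of $x^\infty$ first reaches the angle limits, another equilibrium, and a pass to another well, respectively, unless it has already become unbounded. All three are positive, since $x^\infty$ is a nondegenerate local minimizer of $V$. Every bounded well contains a local minimizer of $V$, which is an equilibrium, and hence $r_{\text{eq}}\leqslant r_{\text{esc}}$. The first inclusion below is the classical energy argument. The second is its converse.

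\begin{theorem}\longthmtitle{Inner and outer bounds}\label{thm:region}
Under Assumption~\ref{as:network}, for every compact $\Omega$ with $\lambda^\infty$ in its interior,
\begin{equation}\label{eq:sandwich}
\cW\big(\min\{r_\Omega,r_{\text{\rm eq}}\}\big)\subseteq\cR_\Omega\subseteq\Pi^{-1}\Big(\cW\big(\min\{r_\Omega,r_{\text{\rm esc}}\}\big)\Big).
\end{equation}
Both inclusions remain valid if the definition of $\cR_\Omega$ uses only one sequence of damping matrices and thresholds tending to zero, and only the controllers of Theorem~\ref{thm:steering}.
\end{theorem}

\begin{proof}
Let $x(0)$ belong to the set on the left, which is open. A path from $x^\infty$ to $x(0)$ inside this set shows that $x(0)\in\cW(r)$ for some $r<\min\{r_\Omega,r_{\text{eq}}\}$. By~\eqref{eq:Vdot}, the solution remains in the compact set $\cW(r)\cap\{V\leqslant V(x(0))\}$, and in particular $\lambda(t)\in\Omega$. Also by~\eqref{eq:Vdot}, the kinetic energy is integrable over $[0,\infty)$. Its derivative is bounded above because $\omega^Tu\leqslant0$, so it tends to zero. By~\eqref{eq:sign}, $u=0$ after a finite time. The LaSalle Invariance Principle~\citep[Theorem~4.4]{Kh02} then gives convergence to the only equilibrium in $\cW(r)$.

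For the second inclusion, let $x_0\in\cR_\Omega$. Apply Theorem~\ref{thm:steering} with $\cO=\cR_\Omega$ and $N>\max_{\lambda\in\Omega}\|\lambda\|$, and let $\cW$ be the resulting well. No solution from $\cR_\Omega$ enters the open set $\{\lambda\notin\Omega\}$, which contains $\{\|\lambda\|>N\}$. Hence $\{\lambda\notin\Omega\}$ does not meet $\cW\cap\cZ=\Pi(\cW)$. All angles of $\cW$ thus lie in $\Omega$, and $\cW$ is bounded.

Now let $\cW'\subseteq\cW$ be a well. It meets $\cW\cap\cZ$, so some solution from $\cR_\Omega$ enters it, say with energy $v$. From then on, this solution stays in the closed set $\cW'\cap\{V\leqslant v\}$. As it converges to $x^\infty$, we get $x^\infty\in\cW'$. This applies to $\cW'=\cW$ as well. Therefore $\cW=\cW(r)$ with $r\leqslant\min\{r_\Omega,r_{\text{esc}}\}$, and $\Pi x_0\in\cW(r)$.

The last claim holds because Theorem~\ref{thm:steering} applies to all sufficiently small damping coefficients and thresholds.
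\end{proof}

The proof of the first inclusion does not use the safe frequency requirement. So~\eqref{eq:sandwich} also holds for the larger class of controllers subject only to~\eqref{eq:sign}, which is the class in~\citep[Lemma~3.1]{ZC21}. For the angle limits in that lemma, the two levels in~\eqref{eq:sandwich} coincide.

\begin{corollary}\longthmtitle{Exact region for angles within $\pi/2$}\label{cor:cohesive}
Under Assumption~\ref{as:network}, let $\Omega=\Upsilon\cl\cap\range(D)$ and
\[
\hat r\triangleq\min\{U(\lambda)\mid\lambda\in\partial\Upsilon\cap\range(D)\}\geqslant\bar r .
\]
Then $\cW(\hat r)=\{x\in\cX\mid\lambda\in\Upsilon,\ V(x)<\hat r\}$ and
\[
\cW(\hat r)\subseteq\cR_\Omega\subseteq\big\{x\in\cX\mid\lambda\in\Upsilon,\ V(x)<\hat r+\tfrac12M_1\omega_1^2\big\}.
\]
In particular, $\cR_\Omega\cap\cZ=\cW(\hat r)\cap\cZ$.
\end{corollary}

\begin{proof}
The function $U$ is strictly convex on $\Upsilon\cl$. Hence $\{\lambda\in\Omega\mid U(\lambda)<\hat r\}$ is convex. It avoids $\partial\Upsilon$, so it is a component of $\{U<\hat r\}$ in $\range(D)$, and its only critical point is $\lambda^\infty$. This gives the formula for $\cW(\hat r)$, and also $\hat r\leqslant\min\{r_\Omega,r_{\text{eq}}\}$. If $r>\hat r$, the open set of angles of $\cW(r)$ contains the segment from $\lambda^\infty$ to a minimizer in the definition of $\hat r$. It then contains a short extension of this segment, which leaves $\Upsilon\cl$. Thus $r_\Omega=\hat r$, and Theorem~\ref{thm:region} applies.
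\end{proof}

On $\cZ$, the only possible improvement of the region in~\citep{ZC21} under these angle limits is therefore to compute its level over $\range(D)$. This amounts to solving $2m$ convex programs, one for each face of $\Upsilon$. The next result shows that the energy bound on the frequencies of the other buses is sharp too, and that no other Lyapunov function can help.

\begin{corollary}\longthmtitle{Energy concentration and common Lyapunov functions}\label{cor:concentration}
Under Assumption~\ref{as:network}, the following hold.
\begin{enumerate}
\item Let $x_0\in\cW(\hat r)\cap\cZ$, $i\neq1$, and $a<\sqrt{2V(x_0)/M_i}$. Every neighborhood of $x_0$ contains a state from which, for all sufficiently small damping coefficients and thresholds, an admissible controller acting only at bus $1$ makes $\omega_i$ exceed $a$.
\item Let $L$ be continuous on $\cW(\hat r)$. Suppose that, for a sequence of damping matrices and thresholds tending to zero, $L$ is nonincreasing under all the controllers of Theorem~\ref{thm:steering}. Then $L$ is a nondecreasing function of $V$ on $\cW(\hat r)\cap\cZ$.
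\end{enumerate}
\end{corollary}

\begin{proof}
Let $x_0,x_1\in\cW(\hat r)\cap\cZ$ with $V(x_1)\leqslant V(x_0)$. By convexity, every well that contains $x_0$ contains the segment from $x_0$ to $x_1$. Apply Theorem~\ref{thm:steering} with $\cO\subseteq\cW(\hat r)$ and $N$ large. It shows that states arbitrarily close to $x_0$ can be driven arbitrarily close to $x_1$. For (ii), continuity gives $L(x_1)\leqslant L(x_0)$. For (i), take $x_1$ with $\lambda=\lambda^\infty$, $\omega_i=\sqrt{2V(x_0)/M_i}$, and all other frequencies zero.
\end{proof}

\begin{remark}\longthmtitle{What a larger certificate must use}
{\rm A certificate that goes beyond the outer bound in~\eqref{eq:sandwich} needs information that~\eqref{eq:sign} and frequency safety at bus $1$ do not provide. Examples are the value of the damping, as in~\citep{VT16}, a lower bound on the deadband, frequency limits at further buses, or properties of the particular optimizer.\hfill$\bullet$}
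\end{remark}

\section{Examples}

We illustrate the results in three cases that can be worked out by hand. The first computes the full room for improvement on radial networks.

\emph{Radial networks:} Suppose the graph is a tree. Then $\range(D)=\real^m$ and $\hat r=\bar r$. By Corollary~\ref{cor:cohesive}, the region of~\citep{ZC21} is exact on $\cZ$ when the angles must remain in $\Upsilon\cl$. Now let $\Omega$ be any compact set, however large, that contains the box
\[
\mathcal{P}\triangleq\{\lambda\mid|\lambda_\ell+\lambda_\ell^\infty|\leqslant\pi\text{ for all }\ell\}.
\]
The $\ell$th term of~\eqref{eq:U} has a local minimum of value zero at $\lambda_\ell^\infty$, and its adjacent critical points are the local maximizers $\pm\pi-\lambda_\ell^\infty$. Its values there are
\[
2[Y_b]_{\ell,\ell}\big(\cos\lambda_\ell^\infty-(\pm\tfrac\pi2-\lambda_\ell^\infty)\sin\lambda_\ell^\infty\big),
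\]
exactly twice its values at $\pm\pi/2$. Hence $\min_{\partial\mathcal{P}}U=2\bar r$. Since $\lambda^\infty$ is the only critical point in the interior of $\mathcal{P}$, we get $\min\{r_\Omega,r_{\text{eq}}\}\geqslant2\bar r$. For $r>2\bar r$, the well $\cW(r)$ reaches a local maximizer along some coordinate line. As in the proof of Proposition~\ref{prop:fill}, it then contains a half-line, so $r_{\text{esc}}\leqslant2\bar r$. Theorem~\ref{thm:region} gives
\[
\cW(2\bar r)\subseteq\cR_\Omega\subseteq\Pi^{-1}\big(\cW(2\bar r)\big).
\]
The certified level can thus be doubled, and on $\cZ$ no open set of any shape does better.

\emph{Comparison with the open loop:} One might suspect that weak damping, and not the controller, causes these limits. To see that it does not, take any network satisfying Assumption~\ref{as:network}, with $E=\gamma M$, $\gamma>0$, and $u=0$. Let $M_{\text{tot}}\triangleq\sum_iM_i$ and $\omega_c\triangleq\sum_iM_i\omega_i/M_{\text{tot}}$. Then $\dot\omega_c=-\gamma\omega_c$, and subtracting $\omega_c$ from all frequencies gives another solution of~\eqref{eq:swing}. Let $x_0$ have $\lambda=\lambda^\infty$, $\omega_1=0$, and $\omega_2=\dots=\omega_n$. The subtraction multiplies its energy by $M_1/M_{\text{tot}}$. Therefore, if
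\[
\hat r<V(x_0)<\frac{M_{\text{tot}}}{M_1}\,\hat r,
\]
all uncontrolled solutions from a fixed neighborhood of $x_0$ keep $\lambda$ in $\Upsilon$ and converge to $x^\infty$, for every $\gamma>0$. On the other hand, any well containing $x_0$ is $\cW(r)$ with $r>\hat r$, and so it contains points of $\cZ$ with $\lambda\notin\Upsilon\cl$. By Theorem~\ref{thm:steering}, for small $\gamma$ and thresholds, an admissible controller drives the angles out of $\Upsilon\cl$ from the same neighborhood. With equal inertias, the two ends of this energy range differ by the factor $n$.

\emph{A symmetric star:} The perturbation of the initial state in Theorem~\ref{thm:steering} cannot be omitted. Take the star with center $2$ and leaves $1,3,4$, with $p=0$, $\mathcal{I}^u=\{1\}$, and identical parameters for buses $3$ and $4$ and their lines. The states with $\xi=\omega_1=\omega_2=0$, $q_3=-q_4$, and $\omega_3=-\omega_4$ form an invariant set on which every admissible controller is idle. In the linearized model, the difference between buses $3$ and $4$ is uncontrollable from bus $1$. Theorem~\ref{thm:steering} nevertheless applies in every neighborhood of these states. For this network, its conclusion is a purely nonlinear effect, which a linearized prediction model does not capture.

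\section{Conclusions}

We have studied swing networks with at least three buses, positive inertias, balanced constant injections, and a controlled leaf. For small damping and deadband, the stability constraint leaves a single controller enough freedom to redistribute the stored energy almost without loss. As a result, energy sublevel sets are the best certificates that hold uniformly in damping, deadband, and controller, up to the kinetic energy of the leaf, both for angle limits of $\pi/2$ and, on radial networks, for arbitrarily loose ones. The proof gives no estimate of the damping below which steering is possible, or of the time it takes. Other open questions are whether the results extend to controlled buses with several neighbors and to buses without inertia, and how much the guaranteed region grows when frequency limits are enforced at further buses.

\end{document}
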